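\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}

\begin{document}

\title[Classical solutions and hidden linearity]{On global classical solutions and hidden linearity for non-convex Hamilton--Jacobi equations on closed manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider autonomous Hamilton--Jacobi equations on a closed manifold. The Hamiltonian is smooth, coercive and genuinely nonlinear in a weak sense, but it need not be convex. We prove that either an open dense set of smooth data produces singularities in finite time, or the Hamiltonian flow is dense in a compact abelian group acting on an open subset of the phase space. On surfaces of negative Euler characteristic only the first alternative occurs, while on the other four closed surfaces both do. On the two-sphere, all data near a smooth stationary solution have global classical solutions if and only if a canonical transformation near its graph turns the equation into linear transport by a rigid rotation.
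\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be a closed connected smooth manifold of dimension $d\geq1$. Given a Hamiltonian $H\in C^\infty(T^*M)$ and a datum $G\in C^\infty(M)$, we study the Cauchy problem
\begin{equation}\label{eq:HJ}
\left\{
\begin{array}{ll}
\partial_t u(t,x)+H(x,\partial_x u)=0, & (t,x)\in(0,\infty)\times M,\\
u(0,x)=G(x), & x\in M.
\end{array}
\right.
\end{equation}
Periodic data on $\R^d$ correspond to $M=\T^d$. We impose no convexity on $H$. Our assumptions are the following.
\begin{itemize}
\item[(H1)] $H(x,p)\to+\infty$ as $|p|\to\infty$, uniformly in $x$.
\item[(H2)] For each $x\in M$, the level sets of the map $p\mapsto\partial_pH(x,p)$ are totally disconnected.
\end{itemize}
Condition (H2) is a weak form of genuine nonlinearity. For $d=1$ it says that $H(x,\cdot)$ is affine on no interval, as in \cite{Tar}. It holds if $H(x,\cdot)$ is strictly convex, and it holds for generic $H$, by the dimension count in Section \ref{sec:can}.

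We denote by $\cG\subset C^\infty(M)$ the set of data for which \eqref{eq:HJ} has a solution in $C^{1,1}_{\rm loc}([0,\infty)\times M)$. For every other smooth datum, the second derivatives of the solution blow up in finite time. The space $C^\infty(M)$ carries its usual Fr\'echet topology.

\medskip

Singularity formation is well understood for genuinely nonlinear equations in one space dimension \cite{Lax,John}, and there is a detailed theory for Hamiltonians that are convex in $p$, surveyed in \cite{CC}. In the opposite direction, fully convex control problems on $\R^d$ have global classical solutions. Bansil and M\'esz\'aros \cite{BM} observed that this convexity may be hidden, and may appear only after a canonical transformation $(x,p)\mapsto(x,p-\alpha x)$. In this way they obtained global classical solutions for new open classes of data; see \cite{BM2} for mean field games. They suggested that canonical transformations should also be useful for non-convex Hamiltonians and on manifolds, and left both directions open.

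On a closed manifold convexity is of no help. If $H$ is a Tonelli Hamiltonian, Fathi's convergence theorem \cite{Fat} and Lemma \ref{lem:transport} below show that $\cG$ contains only \emph{stationary solutions}, that is, smooth functions $\varphi$ for which $H(x,\dd\varphi(x))$ is constant. The closest rigidity results are the multidimensional Birkhoff theorems of \cite{BP,Arn,AV,Cha}, and these also rest on convexity in $p$. For non-convex Hamiltonians large time convergence can fail \cite{BS}, and we know of no earlier description of the equations for which $\cG$ contains an open set.

\medskip

Such equations exist. If $\xi$ is a Killing field, the linear transport equation with Hamiltonian $p\cdot\xi(x)$ keeps small data small in $C^2$ for all times. A canonical transformation close to the identity does not destroy the resulting global solvability. If it mixes $x$ and $p$, however, it can make the Hamiltonian genuinely nonlinear. We call this mechanism \emph{hidden linearity}. The purpose of this paper is to show that the absence of singularities, with no quantitative assumption on the solutions, forces a structure of this kind.

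Let $\phi_t$ be the Hamiltonian flow of $H$, which is complete by (H1), and let $\Gamma_G\subset T^*M$ be the graph of $\dd G$. Our first result holds in every dimension.

\begin{thm}\label{thm:dich}
Assume {\rm(H1)} and {\rm(H2)}. Then exactly one of the following holds.
\begin{enumerate}
\item[(A)] The set $\cG$ is nowhere dense. Thus an open dense set of data produces singularities in finite time.
\item[(B)] The set $\cG$ has non-empty interior. For each connected component $\cU$ of $\Int\cG$, the set
$$\Omega:=\bigcup_{G\in\cU}\Gamma_G$$
is open, connected and invariant under the flow. The closure $K$ of $\{\phi_t|_\Omega:t\in\R\}$ for locally uniform convergence is a non-trivial compact connected abelian group of homeomorphisms of $\Omega$.
\end{enumerate}
\end{thm}

In case (B) the flow is equicontinuous on $\Omega$. This excludes hyperbolic periodic orbits in $\Omega$, and also integrable motion with varying frequencies. In dimension two we can determine where (B) occurs, and the answer depends only on the topology of $M$.

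\begin{thm}\label{thm:surf}
Let $M$ be a closed connected surface. We have the following.
\begin{enumerate}
\item If $\chi(M)<0$, then {\rm(A)} holds for every $H$ satisfying {\rm(H1)} and {\rm(H2)}.
\item If $\chi(M)\geq0$, then {\rm(B)} holds for some $H$ satisfying {\rm(H1)} and {\rm(H2)}.
\item Assume {\rm(H1)}, {\rm(H2)} and {\rm(B)}. If $M=S^2$, then the flow on $\Omega$ is periodic. If $M=\T^2$, then it is either periodic or topologically conjugate to
$$(\theta,\beta)\mapsto(\theta+t\omega,\beta)\quad\text{on }\T^2\times\Sigma,$$
where $\Sigma$ is a non-compact surface and $\omega\in\R^2$ is a constant vector with rationally independent components. Both cases occur.
\end{enumerate}
\end{thm}

Part (1) needs some nonlinearity assumption, since a coercive $H$ may vanish near the zero section. On the sphere, part (3) makes hidden linearity necessary and sufficient for global existence with small data.

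\begin{cor}\label{cor:sphere}
Let $M=S^2$, assume {\rm(H1)} and {\rm(H2)}, and let $\varphi\in C^\infty(S^2)$ satisfy $H(x,\dd\varphi(x))=c$. The following are equivalent.
\begin{enumerate}
\item All data in a neighborhood of $\varphi$ have global classical solutions.
\item There exist an infinitesimal rotation $\xi$ of $S^2$ and a symplectic diffeomorphism $\Psi$ from a neighborhood of the zero section onto a neighborhood of $\Gamma_\varphi$, mapping the zero section onto $\Gamma_\varphi$, such that
$$H(\Psi(x,p))=c+p\cdot\xi(x).$$
\end{enumerate}
\end{cor}

In arbitrary dimension, alternative (B) is exceptional and is tied to the symmetries of $M$.

\begin{thm}\label{thm:high}
Let $d\geq1$. We have the following.
\begin{enumerate}
\item Assume {\rm(H1)} and {\rm(H2)}. For all but countably many $s>0$, the Hamiltonian $H_s:=(e^{sH}-1)/s$ satisfies {\rm(A)}.
\item Assume {\rm(H1)}, {\rm(H2)} and {\rm(B)}. If $\cU$ contains a stationary solution and $K$ is a Lie group, then $M$ admits a non-trivial continuous circle action.
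\item If $M$ has a Killing field with finitely many zeros for some metric, then there exists $H$ satisfying {\rm(H1)} and {\rm(H2)} for which $\Int\cG$ contains a stationary solution.
\end{enumerate}
\end{thm}

\begin{rmk}
The regularizing terms $\alpha x\cdot p$ and $-\alpha|x|^2/2$ of \cite{BM} give global solvability which persists under perturbations of both $G$ and $H$. Since $H_s\to H$ in $C^\infty_{\rm loc}$ as $s\to0$, Theorem \ref{thm:high}(1) rules out such persistence in our setting, even for non-convex Hamiltonians.
\end{rmk}

\begin{rmk}
The Hilbert--Smith conjecture implies that $K$ is always a Lie group, hence a torus. A proof of this conjecture has been announced in the preprint \cite{OAI}, on which none of our proofs depends. Granting it, Theorem \ref{thm:high}(2) shows that, under (H1) and (H2), every stationary solution on a closed negatively curved manifold has arbitrarily small perturbations which develop singularities. Indeed, such a manifold has no non-trivial circle action \cite{CR}.
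\end{rmk}

We close the introduction with some comments on the method and its limits.
\begin{itemize}
\item The key estimate is Proposition \ref{prop:lin}. If all data near $G$ have global solutions, then the solution operator agrees with its linearization up to a quadratic error, \emph{uniformly in time}. The idea that the absence of focusing yields uniform bounds goes back to Hopf \cite{Hop}. Here an open set of data replaces convexity in $p$.
\item For $d\geq3$ we do not prove that $K$ is a Lie group, and we obtain no topological obstruction away from stationary solutions.
\item We construct a smooth linearizing canonical transformation only for periodic flows near a stationary solution. In the quasi-periodic case of Theorem \ref{thm:surf}(3), our conjugacy is only a homeomorphism.
\end{itemize}

\medskip

Section \ref{sec:char} contains the estimates for solutions. In Section \ref{sec:flow} we transfer them to the phase space and prove Theorem \ref{thm:dich}. Section \ref{sec:group} gives the topological obstructions, and Section \ref{sec:can} gives the linearization and the examples.

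\section{Classical solutions from the perspective of characteristics}\label{sec:char}

In this section we assume only (H1). We fix an embedding $\iota:M\to\R^m$, give $M$ the induced metric, and set
$$q_y(x):=\tfrac12|\iota(x)-\iota(y)|^2.$$
At the point $y$, the function $q_y$ has zero differential and its Hessian is the identity. We write $\|\cdot\|$ for the supremum norm and $\pi:T^*M\to M$ for the projection.

\begin{lem}\label{lem:transport}
Let $u,v\in C^{1,1}([0,T]\times M)$ solve the differential equation in \eqref{eq:HJ}. Then there is an isotopy $(\psi_t)$ of $M$, starting at the identity, such that
$$(u-v)(t,\psi_t(x))=(u-v)(0,x).$$
In particular, $\max_M(u-v)$ and $\min_M(u-v)$ do not depend on $t$.
\end{lem}

\begin{proof}
The difference $w=u-v$ solves $\partial_tw+b\cdot\partial_xw=0$, where
$$b:=\int_0^1\partial_pH\big(x,\theta\partial_xu+(1-\theta)\partial_xv\big)\,\dd\theta$$
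is Lipschitz. Take for $\psi_t$ the flow of $b$.
\end{proof}

Define the characteristic map $X_t^G:=\pi\circ\phi_t\circ\dd G:M\to M$. Let $J_t^G(y)$ be the determinant of $DX_t^G(y)$ in an orthonormal frame which is parallel along $s\mapsto X_s^G(y)$. It is continuous in $(G,t,y)$, it equals $1$ at $t=0$, and it depends on $G$ only through the $2$-jet of $G$ at $y$. The next lemma is standard.

\begin{lem}\label{lem:char}
We have $G\in\cG$ if and only if $J_t^G(y)>0$ for all $t\geq0$ and $y\in M$. In this case the solution $S_tG:=u(t,\cdot)$ is smooth, each $X_t^G$ is a diffeomorphism, and $\phi_t(\Gamma_G)=\Gamma_{S_tG}$.
\end{lem}

\begin{proof}
Let $T^*\in(0,\infty]$ be the first time at which $J_t^G$ has a zero. For $t<T^*$, the map $X_t^G$ is a covering homotopic to the identity, hence a diffeomorphism. The method of characteristics gives a smooth solution $u$ on $[0,T^*)$ with the stated graph. By Lemma \ref{lem:transport}, any $C^{1,1}$ solution coincides with it there.

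Moreover, $X_t^G$ is the flow of $\partial_pH(x,\partial_xu)$. If $T^*$ were finite and $\partial_{xx}u$ were bounded on $[0,T^*)$, Gronwall's inequality would bound $(DX_t^G)^{-1}$ on $[0,T^*)$. This contradicts the definition of $T^*$.
\end{proof}

For $G\in\cG$ we write $Y_t^G:=(X_t^G)^{-1}$. By Lemma \ref{lem:transport}, $(S_t)_{t\geq0}$ is a semigroup of isometries of $(\cG,\|\cdot\|)$.

\begin{lem}\label{lem:const}
There is a constant $c\in\R$ such that, for every $G\in\cG$, the family $(S_tG+ct)_{t\geq0}$ is bounded in $C^1(M)$.
\end{lem}

\begin{proof}
Conservation of $H$ and (H1) bound $\dd S_tG$ uniformly in $t$. Let
$$\overline a(t):=\max_M(S_tG-G),\qquad \underline a(t):=\min_M(S_tG-G).$$
By Lemma \ref{lem:transport}, $\overline a$ is subadditive and $\underline a$ is superadditive. Their difference is bounded. By Fekete's lemma, $\overline a(t)/t$ and $\underline a(t)/t$ have a common finite limit $-c$, and $\underline a(t)\leq-ct\leq\overline a(t)$. Thus $\|S_tG-G+ct\|\leq\overline a(t)-\underline a(t)$ is bounded. The isometry property shows that $c$ does not depend on $G$.
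\end{proof}

Fix $G$, $t$ and $y$. Let $A:=DX_t^G(y)$, and let $B$ be the derivative of $\pi\circ\phi_t$ at $\dd G(y)$ in the direction of the fiber. The tangent space of $\Gamma_G$ and the vertical space are complementary Lagrangian subspaces. Therefore, in the frames above, $(A\ B)$ is the upper block row of a symplectic matrix, and so
\begin{equation}\label{eq:symp}
AB^\top=BA^\top,\qquad AA^\top+BB^\top>0.
\end{equation}
If $\dd g(y)=0$ and $Q$ is the Hessian of $g$ at $y$, then
\begin{equation}\label{eq:poly}
J_t^{G+g}(y)=\det(A+BQ).
\end{equation}

\begin{lem}\label{lem:int}
We have the following.
\begin{enumerate}
\item[(i)] If $\cG$ is dense in an open set $\cV\subset C^\infty(M)$, then $\cV\subset\cG$.
\item[(ii)] For $t\geq0$, the map $S_t$ sends each component of $\Int\cG$ into itself.
\item[(iii)] If $\Int\cG\neq\emptyset$, then the same holds for the lifted equation on any finite connected cover of $M$.
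\end{enumerate}
\end{lem}

\begin{proof}
(i) By continuity, $J_t^G(y)\geq0$ for all $G\in\cV$, $t\geq0$ and $y\in M$. Suppose that $J_t^G(y)=0$ for one such triple. By \eqref{eq:poly}, the polynomial $P(Q):=\det(A+BQ)$ on symmetric matrices vanishes at $0$ and is non-negative on a ball around $0$.

This polynomial is affine along every line of rank one direction. If it vanishes at a point of the open ball, it therefore vanishes on each such line through that point. Rank one matrices span the symmetric matrices, so $P$ vanishes near $0$, and thus identically. But \eqref{eq:symp} gives $|P(iI)|^2=\det(AA^\top+BB^\top)>0$, a contradiction.

(ii) Let $G\in\Int\cG$. If $F$ is close to $S_tG$, then $\phi_{-s}(\Gamma_F)$ is a graph transverse to the fibers for all $s\in[0,t]$. Solving the equation backwards, we get $F=S_tG'$ with $G'$ close to $G$, so $F\in\cG$. Hence the continuous path $t\mapsto S_tG$ stays in $\Int\cG$.

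(iii) Polynomials of degree at most two in $\iota$ form a finite dimensional space which realizes every $2$-jet at every point. Hence, for $G\in\Int\cG$, there is $\varepsilon>0$ such that each $2$-jet of size less than $\varepsilon$ is the jet of some $g$ with $G+g\in\cG$. The condition in Lemma \ref{lem:char} is a condition on $2$-jets and is unchanged by lifting. So it holds for all $C^2$-small perturbations of the lift of $G$.
\end{proof}

We now come to the main estimate.

\begin{prop}\label{prop:lin}
Let $G_0\in\Int\cG$. There exist a neighborhood $\cV$ of $G_0$ and a constant $C$ such that
\begin{equation}\label{eq:lin}
\big\|S_t(G+g)-S_tG-g\circ Y_t^G\big\|\leq C\|\dd g\|^2
\end{equation}
whenever $G\in\cV$, $G+g\in\cV$ and $t\geq0$.
\end{prop}

\begin{proof}
Choose a convex open neighborhood $\mathcal N$ of $0$ with $G_0+\mathcal N+\mathcal N\subset\cG$, and set $\cV:=G_0+\mathcal N$. The family $(q_y)_{y\in M}$ is bounded in $C^\infty(M)$. So there is $\delta>0$ with $rq_y\in\mathcal N$ for all $y\in M$ and $|r|\leq\delta$.

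Consider the matrices $A,B$ associated with any datum in $\cV$, any $t\geq0$ and any $y$. By \eqref{eq:poly}, $\det(A+rB)\neq0$ for $|r|\leq\delta$. By \eqref{eq:symp}, the matrix $A^{-1}B$ is symmetric. Its eigenvalues are thus real and lie in $(-1/\delta,1/\delta)$, so its operator norm satisfies
\begin{equation}\label{eq:R}
|A^{-1}B|\leq1/\delta.
\end{equation}

Fix $t$ and $x$. For $s\in[0,1]$ put $G_s:=G+sg$ and $y_s:=Y_t^{G_s}(x)$. Differentiating \eqref{eq:HJ} in $s$ shows that $\partial_sS_tG_s$ is constant along characteristics, so
\begin{equation}\label{eq:first}
\partial_sS_tG_s(x)=g(y_s).
\end{equation}
Differentiating $X_t^{G_s}(y_s)=x$ gives $A\,\partial_sy_s+B\,\dd g(y_s)=0$, where $A,B$ are associated with $(G_s,t,y_s)$. Consequently
$$\partial_s^2S_tG_s(x)=-\big\langle A^{-1}B\,\dd g(y_s),\dd g(y_s)\big\rangle.$$
Taylor's formula and \eqref{eq:R} yield \eqref{eq:lin} with $C=1/(2\delta)$.
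\end{proof}

\section{Classical solutions from the perspective of the Hamiltonian flow}\label{sec:flow}

Assume (H1) and (H2), and let $\cU$ be a component of $\Int\cG$. Subtracting a constant from $H$, we may suppose that $c=0$ in Lemma \ref{lem:const}.

The set $\Omega$ is connected, being a continuous image of $\cU\times M$. It is forward invariant by Lemma \ref{lem:int}(ii). If $z\in\Gamma_G$ and $z_n\to z$, then $z_n\in\Gamma_{G_n}$ for some $G_n=G+a_n\cdot\iota$ with $a_n\to0$ in $\R^m$. In particular, $\Omega$ is open.

We first use the classical fact that precompact orbits of a semigroup of isometries are almost periodic (cf.\ \cite{DS}). Choose a dense sequence $(F_j)_{j\geq1}$ in $\cU$ and define
$$\rho(t):=\sum_{j\geq1}2^{-j}\min\big\{1,\|S_{|t|}F_j-F_j\|\big\},\qquad t\in\R.$$
For $s,t\geq0$ we have $\|S_tF_j-S_sF_j\|=\|S_{|t-s|}F_j-F_j\|$. Hence $\rho(t-s)$ is a translation invariant pseudometric on $\R$. By Lemma \ref{lem:const} and the Arzel\`a--Ascoli theorem, $[0,\infty)$ is totally bounded for it. By symmetry, so is $\R$. The isometry property also gives
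\begin{equation}\label{eq:return}
\|S_{t_n}G_n-G_n\|\to0\quad\text{whenever }t_n\geq0,\ \rho(t_n)\to0\ \text{and}\ G_n\to G\in\cU.
\end{equation}
The next result turns this recurrence of solutions into recurrence of the flow.

\begin{prop}\label{prop:return}
If $t_n\geq0$ and $\rho(t_n)\to0$, then $\phi_{t_n}$ converges to the identity locally uniformly on $\Omega$.
\end{prop}

\begin{proof}
Let $z=\dd G(y)$ with $G\in\cU$. We must show that $z_n\to z$ implies $\phi_{t_n}(z_n)\to z$. Each step below applies to every point of $\Omega$ and to every subsequence of $(t_n)$.

\smallskip
\emph{Step 1. If $z_n\to z$, then $x_n:=\pi(\phi_{t_n}(z_n))\to y$.}

Write $z_n=\dd G_n(y_n)$ with $G_n\to G$ and $y_n\to y$, so that $Y_{t_n}^{G_n}(x_n)=y_n$. Fix $g\in C^\infty(M)$ and a small $s>0$. Evaluate \eqref{eq:lin}, for the data $G_n$ and $G_n+sg$, at the point $x_n$. Using \eqref{eq:return}, we find
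$$\limsup_{n\to\infty}|sg(x_n)-sg(y_n)|\leq Cs^2\|\dd g\|^2.$$
Divide by $s$ and let $s\to0$. Taking for $g$ the components of $\iota$ proves the claim.

\smallskip
\emph{Step 2. If $z_n\to z$ and $\phi_{t_n}(z_n)\to z'$, then $z'$ belongs to}
$$Z:=\{(y,p):\partial_pH(y,p)=\partial_pH(z)\}.$$

For $s\geq0$, apply Step 1 to $\phi_s(z_n)\to\phi_s(z)\in\Omega$. Since $\phi_s$ commutes with $\phi_{t_n}$, we obtain $\pi(\phi_s(z'))=\pi(\phi_s(z))$. It remains to compare the values and the derivatives at $s=0$.

\smallskip
\emph{Step 3. There is a sequence $\hat z_n\to z$ with $\phi_{t_n}(\hat z_n)\to z$.}

Let $w_n:=S_{t_n}G-G$, so that $\|w_n\|\to0$, and let $\hat x_n$ minimize $w_n+q_y$. Then $q_y(\hat x_n)\leq2\|w_n\|$. Hence $\hat x_n\to y$ and $\dd w_n(\hat x_n)=-\dd q_y(\hat x_n)\to0$. It follows that $\zeta_n:=\dd(S_{t_n}G)(\hat x_n)\to z$.

The points $\hat z_n:=\phi_{-t_n}(\zeta_n)$ lie in the compact set $\Gamma_G$. By Step 1, each of their limit points projects to $y$, and so equals $z$.

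\smallskip
\emph{Step 4. Conclusion.}

By (H2), the locally compact space $Z$ is totally disconnected. So $z$ has arbitrarily small neighborhoods in $Z$ which are compact and relatively open. Thickening them slightly, we obtain arbitrarily small open neighborhoods $W$ of $z$ in $T^*M$ such that $\partial W$ is compact and disjoint from $Z$.

Fix such a $W$. There is a ball $D$ centered at $z$ such that $\phi_{t_n}(D)\cap\partial W=\emptyset$ for all large $n$, since otherwise a subsequence would contradict Step 2. For large $n$ the connected set $\phi_{t_n}(D)$ also meets $W$, by Step 3. It is therefore contained in $W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
By Lemma \ref{lem:int}(i), either $\cG$ is nowhere dense or $\Int\cG\neq\emptyset$. Consider the second case.

Let $E\subset\Omega$ be compact, and let $E'\subset\Omega$ be a compact neighborhood of $E$. By Proposition \ref{prop:return}, there is $\eta>0$ such that $\phi_\tau(E)\subset E'$ whenever $\tau\geq0$ and $\rho(\tau)<\eta$. Choose a finite $\eta$-net of $[0,\infty)$ for our pseudometric, contained in some interval $[0,\Lambda]$. Each $t\geq\Lambda$ can then be written as $t=s+\tau$ with $s\in[0,\Lambda]$, $\tau\geq0$ and $\rho(\tau)<\eta$. Therefore
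$$\hat E:=\overline{\bigcup_{t\geq0}\phi_t(E)}\subset\bigcup_{0\leq s\leq\Lambda}\phi_s(E')$$
is a compact forward invariant subset of $\Omega$.

Total boundedness also gives times $t_n\to\infty$ with $\rho(t_n)\to0$. For $z\in\hat E$ and $s>0$, we get $\phi_{-s}(z)=\lim\phi_{t_n-s}(z)\in\hat E$. Thus $\hat E$ is invariant, and so is $\Omega$.

By invariance,
$$\sup_{z\in\hat E}\dist(\phi_t(z),\phi_s(z))=\sup_{z\in\hat E}\dist(\phi_{|t-s|}(z),z).$$
By Proposition \ref{prop:return}, this tends to zero with $\rho(t-s)$. Hence $\{\phi_t:t\in\R\}$ is totally bounded in $C(\hat E,\hat E)$. Since $E$ was arbitrary, $K$ is compact.

It is closed under composition and commutative. If $\phi_{t_n}\to k$, then any limit point of $(\phi_{-t_n})$ is an inverse of $k$, so $K$ is a group. It is connected, being the closure of a connected set. Finally, it is non-trivial, since (H2) prevents $\partial_pH$ from vanishing on an open set.
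\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}(1)]
Each $H_s$ satisfies (H1), so Section \ref{sec:char} applies to it. Suppose that (A) fails for $H_s$. By Lemma \ref{lem:int}(i), there is a non-empty open set $\Omega_s\subset T^*M$ covered by graphs of data with global solutions.

Along a characteristic, such a solution has derivative $p\cdot\partial_pH_s-H_s$. By Lemma \ref{lem:const}, the time average of this quantity is a constant $-c_s$. The flow of $H_s$ is that of $H$, with time multiplied by $e^{sH}$. Hence, for $z\in\Omega_s$,
$$\lim_{T\to\infty}\frac1T\int_0^T(p\cdot\partial_pH)(\phi_t(z))\,\dd t=\frac1s-\Big(c_s+\frac1s\Big)e^{-sH(z)}.$$
The left-hand side does not involve $s$. By (H2), the values of $H$ on any non-empty open set contain an interval. For $s\neq s'$, the functions $1$, $e^{-sh}$ and $e^{-s'h}$ of $h$ are linearly independent on each interval, so $\Omega_s\cap\Omega_{s'}=\emptyset$. A family of disjoint non-empty open subsets of $T^*M$ is countable.
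\end{proof}

\section{Classical solutions from the perspective of transformation groups}\label{sec:group}

The elements of $K$ need not be differentiable, so we use results on continuous actions. In the following list, manifolds are connected and have no boundary.
\begin{itemize}
\item[(F1)] A homeomorphism of finite order of a manifold which fixes a non-empty open set pointwise is the identity \cite{New}. A homeomorphism of a manifold whose orbits are all finite has finite order \cite{Mon}.
\item[(F2)] A compact group of homeomorphisms of a manifold which is not a Lie group contains the group $\Z_\ell$ of $\ell$-adic integers, for some prime $\ell$. The group $\Z_\ell$ has no faithful action on a three-manifold. See \cite[Section 1 and Theorem 1.5]{Par}.
\item[(F3)] Let $\T^2$ act on an orientable three-manifold with at least one free orbit. Then every non-free orbit is a circle, near which the action is conjugate, up to an automorphism of $\T^2$, to the standard action on $S^1\times D^2$ \cite{Mos}.
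\item[(F4)] Let a non-trivial torus $K$ act faithfully on a manifold and fix a point $z$. Then there is a subtorus $K'$ of codimension one such that $z$ is a limit of points fixed by $K'$ but not by $K$.
\item[(F5)] The orbit map of a free action of $\T^2$ on a four-manifold is a principal bundle over a surface.
\end{itemize}
Fact (F4) follows from Borel's formula \cite[Chapter XIII]{Bor},
$$n-n(K)=\sum_{K'}\big(n(K')-n(K)\big).$$
Here $n$ is the dimension of the manifold, $n(\cdot)$ is the cohomological dimension of the fixed set at $z$, and the sum runs over the subtori of codimension one. The left-hand side is positive by (F1). In (F5), local triviality is Gleason's theorem \cite[Section II.5]{Bre1}. The base is then locally a direct factor of a manifold. So it is a homology two-manifold, and hence a surface \cite[Section V.16]{Bre2}.

\medskip

In the next four statements, $M$ is an orientable surface, (H1), (H2) and (B) hold, and $c=0$. By a \emph{level} we mean a connected component of a set
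$$\{z\in\Omega:H(z)=h,\ \dd H(z)\neq0\}.$$
Each level is an orientable three-manifold. The connected group $K$ preserves $H$ and fixes its critical points in $\Omega$, so it preserves each level.

\begin{lem}\label{lem:torus}
The group $K$ is a torus of dimension one or two, and it has a free orbit in each level.
\end{lem}

\begin{proof}
Suppose that $K$ is not a Lie group. By (F2), it contains some $\Z_\ell$, whose action on each level has a non-trivial closed kernel. Such a kernel has finite index. Critical points are fixed, so all orbits of $\Z_\ell$ in $\Omega$ are finite. By (F1), each element of $\Z_\ell$ has finite order, which is false. Thus $K$ is a torus, of dimension $r\geq1$.

We claim that $K$ acts faithfully on each level $N\subset\{H=h\}$. Otherwise some $k\neq1$ of finite order fixes $N$ pointwise. Let $\Omega'$ be the component containing $N$ of the open set $N\cup\{z\in\Omega:H(z)\neq h\}$. It is invariant under $K$. Define a map of $\Omega'$ to be $k$ where $H\geq h$, and the identity where $H\leq h$. This is a homeomorphism of finite order, so it is the identity by (F1). Hence $k$ fixes the non-empty open set $\Omega'\cap\{H>h\}$, and (F1) gives $k=1$. The claim follows.

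Every non-trivial stabilizer contains a non-trivial element of finite order. There are countably many such elements, and by (F1) their fixed sets are nowhere dense in $N$. Baire's theorem gives a free orbit in $N$. In particular, $r\leq3$.

Suppose that $r=3$. By invariance of domain, $N$ is a single free orbit. The flow on $N$ is then conjugate to a linear flow on $\T^3$ with non-zero rotation vector. Writing $V$ for the Hamiltonian vector field, we can find a smooth closed one-form $\eta$ on $N$ such that $\eta(V)$ has time average $1$ along every orbit.

Let $\sigma$ be the restriction of the symplectic form to $N$. It is exact, and its kernel is spanned by $V$. The volume form $\mu$ defined by $i_V\mu=\sigma$ is invariant. Therefore
$$0\neq\int_N\mu=\int_N\eta(V)\,\mu=\int_N\eta\wedge\sigma=0,$$
a contradiction.
\end{proof}

\begin{lem}\label{lem:maslov}
Let $z\in\Omega$ and $\tau>0$ satisfy $\phi_\tau(z)=z$. If the eigenvalues of $D\phi_\tau(z)$ are $1,1,\lambda,\lambda^{-1}$, then $\lambda$ is real and positive.
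\end{lem}

\begin{proof}
Since $M$ is orientable, there is a $\tau$-periodic symplectic frame along the orbit in which the vertical space is a fixed Lagrangian plane $L_0$. In this frame $D\phi_t(z)$ is a path $\Phi_t$ of symplectic matrices with $\Phi_0=I$ and $\Phi_{t+\tau}=\Phi_t\Phi_\tau$.

We use two standard properties of the mean Maslov index $\hat\mu$ of such a path; see \cite{BG} and \cite[Section 3]{SZ}. First, for any Lagrangian plane $L$, the Maslov index of $(\Phi_tL)_{0\leq t\leq n\tau}$ relative to $L_0$ equals $n\hat\mu+O(1)$. Second, the number $\exp(i\pi\hat\mu)$ is the product of the non-real eigenvalues of $\Phi_\tau$ of modulus one and positive Krein type, multiplied by $(-1)^{\nu/2}$. Here $\nu$ is the number of negative real eigenvalues, and multiplicities are counted.

Take $L=T_z\Gamma_G$, where $G\in\cU$ and $z\in\Gamma_G$. By Lemma \ref{lem:char}, $\Phi_tL$ is transverse to $L_0$ for all $t\geq0$. Hence $\hat\mu=0$. The number $\lambda$ is either real or of modulus one. The product above equals $-1$ if $\lambda<0$, and $\lambda^{\pm1}$ if $\lambda$ is not real. Both cases are therefore excluded.
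\end{proof}

\begin{prop}\label{prop:rank2}
If $\dim K=2$, then $M$ is the torus, and $\Omega$ is equivariantly homeomorphic to $K\times\Sigma$ for a non-compact surface $\Sigma$.
\end{prop}

\begin{proof}
\emph{Step 1. The action is free on each level.}

Otherwise, Lemma \ref{lem:torus} and (F3) give a circle orbit with a standard neighborhood. It is a periodic orbit of the flow. Since the flow is dense in $K$, its Poincar\'e map $P$ within the level is topologically conjugate, near the fixed point, to a rotation by $2\pi\alpha$ with $\alpha$ irrational. By Lemma \ref{lem:maslov}, $DP$ has positive eigenvalues at the fixed point.

These two facts are incompatible, by an easy case of Naishul's argument \cite{Nai}. In polar coordinates, $P$ extends continuously to the circle of directions at the fixed point, and it fixes one of these directions. Lift the angle so that this direction has displacement zero. On the circle of directions, the angular displacement of each iterate $P^n$ is then less than $2\pi$ in absolute value. For fixed $n$, this remains true near that circle. Hence the rotation number of $P$ on sufficiently small invariant curves is within $1/n$ of an integer. This number is $\pm\alpha$ modulo $1$, and $n$ is arbitrary, so we have a contradiction.

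\smallskip
\emph{Step 2. The topology of $\Omega$.}

By Step 1, every orbit in $\Omega$ is free or is a point. By (F4), there are no fixed points. So $H$ has no critical point in $\Omega$, and the action is free.

By (F5), $\Omega$ is a principal bundle over a connected surface $\Sigma$. The function $H$ descends to $\Sigma$ and has no maximum there, so $\Sigma$ is not compact. Thus $\Sigma$ has the homotopy type of a graph, and the bundle is trivial.

It follows that $\Omega$ is aspherical and $\pi_1(\Omega)=\Z^2\times F$ with $F$ free. For $G\in\cU$, the maps $\dd G$ and $\pi$ exhibit $M$ as a retract of $\Omega$. In particular, $M$ is not the sphere. If $M$ had genus at least two, then $\pi_1(M)$ would have trivial center, and the retraction would annihilate $\Z^2$. Then $\pi_1(M)$ would be a retract of $F$, hence free, which is false.
\end{proof}

In the periodic case, the obstruction comes from comparing a solution with itself half a period later.

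\begin{prop}\label{prop:rank1}
If $\dim K=1$, then the flow on $\Omega$ is periodic and $\chi(M)\geq0$.
\end{prop}

\begin{proof}
The flow is a non-trivial homomorphism from $\R$ to the circle $K$. It is therefore periodic, with some least period $2\tau$. The map $\kappa:=\phi_\tau|_\Omega$ is a non-trivial smooth symplectic involution.

\smallskip
\emph{Step 1. The fixed points of $\kappa$ are isolated.}

At a fixed point, $D\kappa$ is a symplectic involution, so its two eigenspaces have even dimension. It is not the identity, since $\kappa$ is locally conjugate to $D\kappa$ and (F1) applies. Lemma \ref{lem:maslov} excludes the eigenvalues $1,1,-1,-1$. Thus $D\kappa=-I$, and the fixed point is isolated.

\smallskip
\emph{Step 2. There is $G\in\cU$ such that $0$ is a regular value of $S_\tau G-G$.}

Take any $G\in\cU$ and let $G_a:=G+a\cdot\iota$ for small $a\in\R^m$. The graph $\Gamma_{G_a}$ passes through a given point only for a null set of $a$. By Step 1, after a small change of $G$, we may assume that $\Gamma_{G_a}$ contains no fixed point of $\kappa$ for all small $a$.

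Set $f_a:=S_\tau G_a-G_a$. By \eqref{eq:first},
$$\partial_af_a(x)=\iota\big(Y_\tau^{G_a}(x)\big)-\iota(x).$$
Suppose that both $\partial_af_a(x)$ and $\dd f_a(x)$ vanish. Then $X_\tau^{G_a}(x)=x$, and
$$\kappa(\dd G_a(x))=\dd(S_\tau G_a)(x)=\dd G_a(x),$$
which we have excluded. So $(a,x)\mapsto f_a(x)$ is a smooth submersion. By Sard's theorem, $0$ is a regular value of $f_a$ for almost every small $a$.

\smallskip
\emph{Step 3. The function $f:=S_\tau G-G$ is isotopic to $-f$.}

Take $G$ as in Step 2. The functions $S_{2\tau}G$ and $G$ have the same differential, so they differ by a constant. This constant is zero, because $(S_{2n\tau}G)_{n\geq0}$ is bounded. Apply Lemma \ref{lem:transport} to the solutions $S_{t+\tau}G$ and $S_tG$ on $[0,\tau]$. Their difference is $f$ at time $0$ and $-f$ at time $\tau$. We obtain a homeomorphism $\psi$, isotopic to the identity, with
$$f\circ\psi=-f.$$
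Thus every closed curve $\gamma$ in $\{f\neq0\}$ is disjoint from the homotopic curve $\psi(\gamma)$.

\smallskip
\emph{Step 4. Conclusion.}

Suppose that $\chi(M)<0$. The set $\{f=0\}$ is a finite union of disjoint circles. The contractible ones lie in finitely many disjoint closed discs, which miss the non-contractible ones. Cut $M$ along the non-contractible circles. The pieces are $\pi_1$-injective, and one of them has negative Euler characteristic.

This piece contains a $\pi_1$-injective pair of pants. Let $\gamma$ be a figure-eight curve in that pair of pants, pushed off the discs. Then $\gamma\subset\{f\neq0\}$.

For a hyperbolic metric on $M$, the closed geodesic homotopic to $\gamma$ crosses itself. Hence $\gamma$ and any curve homotopic to it have lifts to the hyperbolic plane with linked endpoints. These lifts must intersect, which contradicts Step 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:surf}(1) and of the classification in (3)]
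Suppose that $\chi(M)<0$ and that (B) holds. By Lemma \ref{lem:int}(iii), we may pass to an orientable cover, on which (H1) and (H2) still hold. Lemma \ref{lem:torus} and Propositions \ref{prop:rank2} and \ref{prop:rank1} then give a contradiction.

The same three results give the classification in (3). When $\dim K=2$, the components of $\omega$ are rationally independent because the flow is dense in $K$.
\end{proof}

We now return to arbitrary dimension.

\begin{proof}[Proof of Theorem \ref{thm:high}(2)]
Let $\varphi\in\cU$ be stationary. The torus $K$ preserves $\Gamma_\varphi$, which is diffeomorphic to $M$. It suffices to show that its action there is non-trivial.

Suppose that it is trivial. After the canonical transformation $(x,p)\mapsto(x,p+\dd\varphi(x))$, we may assume that $\varphi=0$ and that $\dd H$ vanishes on the zero section. At a point $z$ of the zero section, the linearized Hamiltonian vector field is
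$$\mathcal A(\delta x,\delta p)=(\partial_{pp}H(z)\,\delta p,\,0),$$
so $\mathcal A^2=0$.

By (F4), there are points $z_n\to z$ fixed by a subtorus $K'$ of codimension one, but not by $K$. Since $K/K'$ is a circle, $\phi_\tau\in K'$ for some $\tau>0$. So the orbits $z_n(t):=\phi_t(z_n)$ are non-constant and $\tau$-periodic, and they converge uniformly to $z$.

In a chart, the functions $w_n:=\dot z_n/\|\dot z_n\|$ solve the linearized equations along these orbits and have mean zero. A subsequence converges to a non-zero $\tau$-periodic solution of $\dot w=\mathcal Aw$ with mean zero. But $\mathcal A^2=0$, so every periodic solution is constant. This is a contradiction.
\end{proof}

\section{Canonical transformations and hidden linearity}\label{sec:can}

We first check that hidden linearity gives global solutions, in every dimension.

\begin{lem}\label{lem:suff}
Assume {\rm(H1)}. Let $\xi$ be a Killing field for some metric on $M$, and let $\varphi\in C^\infty(M)$. Let $\Psi$ be a symplectic embedding of a neighborhood of the zero section into $T^*M$, mapping the zero section onto $\Gamma_\varphi$. If $H(\Psi(x,p))=c+p\cdot\xi(x)$, then $\varphi$ is a stationary solution and $\varphi\in\Int\cG$.
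\end{lem}

\begin{proof}
Setting $p=0$ shows that $\varphi$ is stationary. The flow $\phi_t^0$ of $p\cdot\xi(x)$ is the cotangent lift of the flow of $\xi$, which lies in the compact isometry group of $M$. On a small disc bundle we have $\phi_t\circ\Psi=\Psi\circ\phi_t^0$ for all $t$.

In the bundle of tangent $d$-planes of $T^*M$, consider the compact set of tangent planes of the zero section. It is invariant under the isometry group, so it has arbitrarily small invariant neighborhoods. Choose such a neighborhood $\mathcal O$, so small that $D\Psi$ maps every plane of $\mathcal O$ to a plane transverse to the fibers.

If $G$ is $C^2$-close to $\varphi$, then the tangent planes of $\Psi^{-1}(\Gamma_G)$ belong to $\mathcal O$. Hence $\phi_t(\Gamma_G)$ is transverse to the fibers for all $t$. By Lemma \ref{lem:char}, $G\in\cG$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sphere}]
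Lemma \ref{lem:suff} shows that (2) implies (1).

Assume (1), and let $\cU$ be the component of $\Int\cG$ containing $\varphi$. By Theorem \ref{thm:surf}(3), the flow defines a smooth symplectic circle action on $\Omega$. It preserves the compact Lagrangian submanifold $\Gamma_\varphi$, on which it acts as the flow of $\xi(x):=\partial_pH(x,\dd\varphi(x))$.

We apply the equivariant Lagrangian neighborhood theorem \cite{Wei}. It gives an equivariant symplectic diffeomorphism $\Psi$ from a connected neighborhood of the zero section, with the lifted action, onto a neighborhood of $\Gamma_\varphi$, with $\Psi(x,0)=\dd\varphi(x)$. The functions $H\circ\Psi$ and $p\cdot\xi(x)$ have the same Hamiltonian flow. They therefore differ by a constant, which is $c$.

Finally, a smooth circle action on $S^2$ is smoothly conjugate to an action by rotations. Composing $\Psi$ with the cotangent lift of this conjugacy gives (2).
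\end{proof}

It remains to show that hidden linearity is compatible with (H2). Transformations that preserve the fibers, such as those of \cite{BM}, keep a linear Hamiltonian affine in $p$. We use generic canonical transformations instead.

\begin{proof}[Proof of Theorem \ref{thm:high}(3)]
Let $\xi$ be a Killing field with finitely many zeros. These zeros are non-degenerate, so $p\cdot\xi(x)$ is a Morse function on $T^*M$. Choose a Morse function $H_0$ which satisfies (H1) and equals $p\cdot\xi(x)$ for $|p|\leq1$.

Let $\mathcal S$ be the group of exact symplectic diffeomorphisms of $T^*M$, with the topology of $C^\infty_{\rm loc}$ convergence of maps and their inverses. It is a Polish space. For every $\Theta\in\mathcal S$, the function $H=H_0\circ\Theta$ satisfies (H1). We show that it satisfies (H2) for a residual set of $\Theta$, following the proof of the multijet transversality theorem \cite[Chapter II]{GG}.

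Put $k:=2d+1$. Call a $k$-tuple of distinct non-critical points $z_i=(x_i,p_i)$ of $H$ \emph{bad} if
\begin{equation}\label{eq:bad}
x_1=\dots=x_k,\qquad\partial_pH(z_1)=\dots=\partial_pH(z_k),\qquad\det\partial_{pp}H(z_i)=0\ \text{ for all }i.
\end{equation}
In the space of $k$-tuples of $2$-jets at distinct points, these equations define a closed set. It is a finite union of submanifolds of codimension at least
$$2d(k-1)+k=2dk+1,$$
while the space of $k$-tuples of points has dimension $2dk$.

Fix $\Theta_0$ and a tuple of distinct non-critical points of $H=H_0\circ\Theta_0$. Composing $\Theta_0$ with the flow of a compactly supported function $W$ changes $H$, to first order, by the Poisson bracket $\{H,W\}$. In disjoint flow boxes of $H$ around these points, the bracket is a coordinate derivative of $W$. So its $2$-jets at the $k$ points can be prescribed arbitrarily.

Hence there is a finite dimensional family $(\theta_w)$ in $\mathcal S$, with $\theta_0$ the identity, with the following property. For all $\Theta$ in an open neighborhood $\mathcal W$ of $\Theta_0$, and for all tuples in a compact neighborhood $E$ of the given one, the multijet of $H_0\circ\Theta\circ\theta_w$ is a submersion in the variables $(w,z_1,\dots,z_k)$ at $w=0$. We also arrange that the tuples in $E$ remain distinct and non-critical for all $\Theta\in\mathcal W$.

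By the dimension count, for each $\Theta\in\mathcal W$, almost no small $w$ has a bad tuple in $E$. The set of $\Theta\in\mathcal W$ with a bad tuple in $E$ is relatively closed, and therefore nowhere dense. Countably many such products $\mathcal W\times E$ cover all the pairs under consideration. Thus, for a residual set of $\Theta$, there is no bad tuple.

For such a $\Theta$, consider a level set of $\partial_pH(x,\cdot)$. Its points with $\det\partial_{pp}H\neq0$ are isolated in it. The critical points of $H$ are countable, and there are at most $2d$ other points. The level set is thus countable, and (H2) follows.

By Baire's theorem, we can choose such a $\Theta$ close to the identity. Then $\Psi:=\Theta^{-1}$ maps the zero section onto an exact Lagrangian graph $\Gamma_\varphi$, and $H\circ\Psi=p\cdot\xi(x)$ near the zero section. Lemma \ref{lem:suff} completes the proof.
\end{proof}

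\begin{proof}[End of the proof of Theorem \ref{thm:surf}]
The sphere, the projective plane, the torus and the Klein bottle all carry Killing fields with finitely many zeros. So (2) follows from Theorem \ref{thm:high}(3).

On $\T^2$, take a constant non-zero field $\xi$ in the construction above. If its direction is rational, the flow on $\Omega$ has periodic orbits, and we are in the first case of (3). If its direction is irrational, the flow is not periodic, and we are in the second case.
\end{proof}

\end{document}
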